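# On a double direction method and the deterministic complexity of monotone equations with bounded pointwise condition number

Claude

*Autonomous unpublished manuscript*

**Abstract** Matrix-free methods for monotone equations replace the Jacobian by a scalar that changes from point to point. We ask how many function evaluations are needed when the Jacobian has condition number at most $\kappa$ almost everywhere, while its size is free to vary. For a locally Lipschitz monotone mapping with a zero in a closed convex set, we give a double direction method that uses $\kappa$ and a bound $R_0$ on the initial error. It reaches error $\epsilon R_0$ in $O(\kappa^2\log(1/\epsilon))$ evaluations, in every dimension. No global Lipschitz or strong monotonicity constant is needed. Conversely, for each $\eta>0$, large $\kappa$ and sufficiently high dimension, every deterministic method needs order $\kappa^{2-\eta}\log(1/\epsilon)$ evaluations. The hard mappings are Lipschitz and strongly monotone, but not continuously differentiable. Thus the optimal deterministic exponent for this class is 2, whereas it is 1 for affine mappings.

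**Keywords** Monotone equations · Derivative-free method · Double direction · Condition number · Oracle complexity · Convex integration

**Mathematics Subject Classification** Primary 65H10; Secondary 47H05 · 68Q25 · 30C65

## 1 Introduction

Many equilibrium and optimization models lead to large nonlinear systems whose Jacobian cannot be formed. We consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. Norms are Euclidean or spectral. For a square matrix $P$, we write $\sigma(P)$ for its smallest singular value and $S(P)=(P+P^T)/2$.

**Definition 1.1** The mapping $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. A locally Lipschitz mapping has *pointwise condition number at most* $\kappa\ge1$ if

$$\|F'(x)\|\le\kappa\,\sigma(F'(x))\quad\text{for almost every }x. \tag{1.2}$$

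Double direction iterations were introduced for minimization by Duranovic-Milicic (2008) and developed by Petrović and Stanimirović (2014). Halilu and Waziri (2018) transferred them to nonlinear systems. Halilu et al. (2021) combined them with the projection technique of Solodov and Svaiter (1999) to solve (1.1). Their method uses the approximation $F'(x_k)\approx\gamma_kI$, with acceleration parameter

$$\gamma_{k+1}=\frac{\|s_k\|^2\|y_k\|^2}{(y_k^Ts_k)^2},$$

where $s_k$ is the trial step and $y_k$ is the corresponding change in $F$. This parameter does not depend on the scale of $F$. Their convergence proof nevertheless assumes a global Lipschitz constant $L$ and a global modulus $c$ of strong monotonicity, and it gives no rate.

The idea behind a variable scalar approximation is that the changing size of the Jacobian should be harmless, and only its condition number should matter. Condition (1.2) expresses this idea. For example, if $A$ is an invertible monotone matrix with condition number $\kappa_0$, then $F(x)=Ax+\|x\|^2x-b$ satisfies (1.2) with $\kappa=4\kappa_0+3$. This mapping is not Lipschitz, and for skew $A$ it is not strongly monotone.

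The standard complexity bounds use global constants. The extragradient method (Korpelevich 1976) needs $O((L/c)\log(1/\epsilon))$ evaluations (Tseng 1995). Suppose instead that $F$ is monotone and $\mu\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|$. Then restarting the anchored method of Yoon and Ryu (2021) gives $O((L/\mu)\log(1/\epsilon))$. In particular, affine mappings satisfying (1.2) need only $O(\kappa\log(1/\epsilon))$ evaluations.

Recent work weakens the Lipschitz assumption (Vankov et al. 2024; Choudhury and Loizou 2025; Yoon et al. 2026; Hamiss et al. 2026). To our knowledge, none of it gives a dimension-free bound in terms of (1.2) alone.

We also treat the stronger condition

$$\|F'(x)\|\,\|v\|^2\le\chi\,v^TF'(x)v\quad\text{for all }v\text{ and almost every }x. \tag{1.3}$$

It implies $\gamma_k\le\chi^2$, so $F$ is $\delta$-monotone in the sense of Kovalev (2007). The normalized step method of Goffin (1977) then needs $O(\chi^2\log(1/\epsilon))$ evaluations. Guille-Escuret et al. (2022) proved a quadratic lower bound under related conditions that only compare each point with the solution set. Their class does not require monotonicity.

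The contributions of this paper are the following.

- A double direction method solves (1.1) in $O(\kappa^2\log(1/\epsilon))$ evaluations for locally Lipschitz monotone $F$ satisfying (1.2), given $\kappa$ and a bound on the initial error (Theorem 3.6).
- In sufficiently high dimension, no deterministic method improves the exponent 2 on this class (Theorem 4.1). The acceleration available for affine mappings is therefore lost.
- Under (1.3), the same method needs $O(\chi\log(1/\epsilon))$ evaluations. This is optimal up to a constant among deterministic methods in high dimension.

**Table 1** Coefficient of $\log(1/\epsilon)$ in the evaluation count (lower bounds are deterministic and high-dimensional)

| Reference | Assumption on the monotone mapping | Upper bound | Lower bound |
|---|---|---|---|
| Halilu et al. (2021) | global $L$, $c$ | convergence only | |
| Tseng (1995) | global $L$, $c$ | $L/c$ | |
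| Yoon and Ryu (2021), restarted | global $L$, $\mu$ | $L/\mu$ | |
| Goffin (1977) | (1.3) | $\chi^2$ | |
| This paper | (1.3) | $\chi$ | $\chi$ |
| This paper | (1.2) | $\kappa^2$ | $\kappa^{2-\eta}$ |

The lower bound builds on the discovery of Iwaniec (1998) that rank-one oscillations can lower the condition number of a linear mapping. It also uses convex integration (Gromov 1986; Müller and Šverák 2003). The new step lowers the condition number almost to its square root while preserving monotonicity.

Section 2 presents the algorithm and Section 3 analyses it. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries and algorithm

The projection $P_\Omega$ onto $\Omega$ satisfies

$$\|P_\Omega[x]-y\|\le\|x-y\|,\qquad y\in\Omega. \tag{2.1}$$

Put $u(x)=F(x)/\|F(x)\|$, with $u(x)=0$ when $F(x)=0$. The inequality of Dunkl and Williams (1964) gives

$$\big(\|F(x)\|+\|F(z)\|\big)\,\|u(x)-u(z)\|\le2\|F(x)-F(z)\|. \tag{2.2}$$

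The first direction of the method is the normalized residual at the current point. The second is the normalized residual at an extragradient trial point. The step lengths decrease geometrically, as in Goffin (1977).

**Algorithm 1: Normalized double direction method (NDDM)**

**Input:** $x_0\in\Omega$, $R_0>0$ and $\Lambda\ge1$. Set $k=0$.

**Step 1:** If $F(x_k)=0$, stop. Otherwise set $\alpha_k=R_k/(2\Lambda)$ and $d_k^{i}=-u(x_k)$.

**Step 2:** Set $z_k=x_k+\alpha_kd_k^{i}$ and $d_k^{ii}=-u(z_k)$.

**Step 3:** Compute $x_{k+1}=P_\Omega\big[x_k+\tfrac18\alpha_k(d_k^{i}+d_k^{ii})\big]$.

**Step 4:** Set $R_{k+1}=(R_k^2-\alpha_k^2/16)^{1/2}$, increase $k$ by one and go to Step 1.

Each iteration uses two evaluations and one projection. The trial point may lie outside $\Omega$.

## 3 Convergence analysis

**Assumption 3.1**

(A1) $F$ is monotone and locally Lipschitz on $\mathbb R^n$.

(A2) Problem (1.1) has a solution $x^*$ with $\|x_0-x^*\|\le R_0$.

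(A3) Either (1.2) holds and $\Lambda=2^{16}\kappa$, or (1.3) holds and $\Lambda=61\sqrt\chi$.

**Remark 3.2** The matrices satisfying (1.3) form a closed convex cone, so (1.3) is preserved by mollification. Condition (1.2) is not convex. We first study (1.3), and then reduce (1.2) to it through the resolvent.

**Lemma 3.3** *Let $G$ be a smooth mapping satisfying (1.3), and put $g=\|G'\|/\chi$. If $v\ne0$ and $\|e\|\le\|v\|/(4\sqrt\chi)$, then for every $w$,*

$$\mathcal I:=\iint_{|t|\le1-s^2}g(w+sv+te)\,ds\,dt\le\frac{16E}{\|v\|^2},\qquad E=\langle G(w+v)-G(w-v),v\rangle.$$

*Proof* For $0<b\le1$, consider the two arcs

$$c_\pm(s)=w+sv\pm(b-s^2)e,\qquad |s|\le\sqrt b.$$

They have common endpoints, and $\|c_\pm'\|\ge\|v\|/2$. Integration by parts gives

$$\sum_\pm\int\langle G'(c_\pm)c_\pm',c_\pm'\rangle\,ds
=2\langle G(w+\sqrt b\,v)-G(w-\sqrt b\,v),v\rangle+2\int\langle G(c_+)-G(c_-),e\rangle\,ds.$$

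By monotonicity, the first term on the right is at most $2E$. The second is at most $2\chi\|e\|^2\mathcal I\le\|v\|^2\mathcal I/8$. The left side is at least $\frac14\|v\|^2\sum_\pm\int g(c_\pm)\,ds$. Integrating over $b\in(0,1)$ yields $\|v\|^2\mathcal I/4\le2E+\|v\|^2\mathcal I/8$. □

**Lemma 3.4** *Let $G$ be locally Lipschitz and satisfy (1.3). Fix $p$ and put $\phi(y)=\langle G(y)-G(p),y-p\rangle$. If $H>0$, $\|x-z\|\le H$ and $\min\{\|x-p\|,\|z-p\|\}\ge12\sqrt\chi\,H$, then*

$$H\|G(x)-G(z)\|\le\tfrac52\big(\phi(x)+\phi(z)\big). \tag{3.1}$$

*Proof* By Remark 3.2 we may assume that $G$ is smooth. Translate so that $p=0$ and $G(0)=0$. Let $\mathbb E$ denote the average over $\tau\in[1/2,3/4]$.

For $\|e\|\le H$, apply Lemma 3.3 with $w=v=x/2$ and with $4e/3$ in place of $e$. Restricting the integral to $0\le s\le1/2$ and $0\le t\le3/4$ gives

$$\mathbb E\int_0^1g(\tau x+re)\,dr\le\frac{256\,\phi(x)}{3\|x\|^2}.$$

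Since $\|x\|^2\ge144\chi H^2$, it follows that

$$H\,\mathbb E\max_{0\le r\le1}\|G(\tau x+re)-G(\tau x)\|\le\tfrac35\phi(x). \tag{3.2}$$

The same estimate holds for $z$.

For $y=\tau x+e$, monotonicity gives $\tau\langle G(x)-G(y),x-y\rangle+(1-\tau)\langle G(y),y\rangle\ge0$. Expanded, this reads

$$\tau\langle G(x),e\rangle\le\tau(1-\tau)\phi(x)+\langle G(\tau x+e),e\rangle.$$

Add the corresponding inequality for $z$ and $-e$. Taking $e$ of length $H$ in the direction of $G(x)-G(z)$, we obtain

$$\tau H\|G(x)-G(z)\|\le\tfrac14\big(\phi(x)+\phi(z)\big)+H\|G(\tau x+e)-G(\tau z-e)\|.$$

Split the last difference at $\tau x$ and $\tau z$, and average. Apply (3.2) to each of the three pieces, using the vector $z-x$ for the middle one. This gives

$$\tfrac58H\|G(x)-G(z)\|\le\big(\tfrac14+\tfrac65\big)\big(\phi(x)+\phi(z)\big),$$

which implies (3.1). □

**Lemma 3.5** *Suppose that Assumption 3.1 holds. Let $\alpha>0$, $F(x)\ne0$, $\|x-x^*\|\ge\Lambda\alpha$ and $z=x-\alpha u(x)$. Then*

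$$\langle u(x)+u(z),x-x^*\rangle\ge\alpha/2. \tag{3.3}$$

*Proof* Put

$$a=\langle u(x),x-x^*\rangle+\langle u(z),z-x^*\rangle,\qquad\vartheta=\|u(x)-u(z)\|,\qquad\Sigma=\|F(x)\|+\|F(z)\|.$$

Both terms of $a$ are nonnegative by monotonicity. We claim that

$$a\ge\alpha(\vartheta-1/2). \tag{3.4}$$

Under (1.3), Lemma 3.4 with $G=F$, $p=x^*$ and $H=5\alpha$ gives $5\alpha\|F(x)-F(z)\|\le\frac52\Sigma a$. Then (2.2) gives $a\ge\alpha\vartheta$.

Now assume (1.2). Set

$$\rho=\|x-x^*\|,\qquad\lambda=\frac{\alpha}{8\Sigma},\qquad\varepsilon=\frac{\alpha}{8\rho},\qquad T=I-(I+\lambda F)^{-1}.$$

By Minty (1962), $T$ is defined everywhere, monotone and Lipschitz. The mapping $I+\lambda F$ is locally bi-Lipschitz. Hence, almost everywhere, $T'=A(I+A)^{-1}$, where $A$ is a monotone matrix with $\|A\|\le\kappa\sigma(A)$.

If $A\ne0$, then $(T')^{-1}=I+A^{-1}$. This matrix has norm at most $1+\kappa\sigma(A^{-1})$ and smallest singular value at least $\max\{1,\sigma(A^{-1})\}$. Thus $\|T'\|\le2\kappa\sigma(T')$, which also holds if $A=0$. Moreover, monotonicity of $A$ gives $v^TT'v\ge\|T'v\|^2$.

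The mapping $G=T+\varepsilon^2I$ therefore satisfies

$$S(G')\succeq\big(\sigma(T')^2+\varepsilon^2\big)I,\qquad
\|G'\|\le2\kappa\sigma(T')+\varepsilon^2\le\frac{2\kappa}{\varepsilon}\big(\sigma(T')^2+\varepsilon^2\big).$$

So $G$ satisfies (1.3) with $\chi=16\kappa\rho/\alpha$.

Let $\xi=x+\lambda F(x)$ and $\zeta=z+\lambda F(z)$. Then $T(\xi)=\lambda F(x)$, $T(\zeta)=\lambda F(z)$ and $T(x^*)=0$. Take $H=5\alpha$. We have $\|\xi-\zeta\|\le H$, and the distances of $\xi$ and $\zeta$ from $x^*$ lie in $[\frac{15}{16}\rho,\frac{17}{16}\rho]$. Also

$$12\sqrt\chi\,H=240\sqrt{\kappa\alpha\rho}\le\tfrac{15}{16}\rho.$$

Since $T$ is monotone, $\|G(\xi)-G(\zeta)\|\ge\|T(\xi)-T(\zeta)\|$. Lemma 3.4 with $p=x^*$ now yields

$$5\alpha\lambda\|F(x)-F(z)\|\le\tfrac52\big(\lambda\Sigma a+\lambda^2\Sigma^2+3\varepsilon^2\rho^2\big)=\tfrac52\lambda\Sigma\,(a+\alpha/2).$$

Together with (2.2), this proves (3.4).

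The left side of (3.3) equals $a+\alpha\langle u(x),u(z)\rangle$. If $F(z)=0$, then $\vartheta=1$ and (3.3) follows from (3.4). Otherwise $\langle u(x),u(z)\rangle=1-\vartheta^2/2$, and $\vartheta-\vartheta^2/2\ge0$ gives (3.3). □

**Theorem 3.6** *Suppose that Assumption 3.1 holds. Then NDDM either stops at a solution of (1.1) or generates points of $\Omega$ with*

$$\|x_k-x^*\|\le R_0\Big(1-\frac1{64\Lambda^2}\Big)^{k/2}.$$

*Hence, for $0<\epsilon\le1/2$, it finds a solution or reaches error $\epsilon R_0$ in $O(\kappa^2\log(1/\epsilon))$ evaluations under (1.2), and in $O(\chi\log(1/\epsilon))$ evaluations under (1.3). The constants are absolute.*

*Proof* The right side equals $R_k$, and we use induction. If $\|x_k-x^*\|\ge\Lambda\alpha_k=R_k/2$, then (2.1) and (3.3) give

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac{\alpha_k^2}{8}+\frac{\alpha_k^2}{16}\le R_{k+1}^2.$$

Otherwise $\|x_{k+1}-x^*\|\le R_k/2+\alpha_k/4\le5R_k/8\le R_{k+1}$. □

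## 4 Lower complexity bounds

In this section $\Omega=\mathbb R^n$ and $x_0=0$. A deterministic method evaluates $F$ at adaptively chosen points and returns a point $\hat x$. Its memory and arithmetic are unrestricted.

**Theorem 4.1** *Let $m\ge1$ be the number of evaluations.*

*(a) Let $\chi\ge4$ and $n=4m+4$. For every deterministic method there is an affine $F$ satisfying (1.3), with a unique zero $x^*$ of norm 1, such that*

$$\|\hat x-x^*\|\ge\tfrac12e^{-8(m+1)/\chi}.$$

*(b) Let $0<\eta<1$ and $\kappa\ge\kappa_0(\eta)$. There is a dimension $n=n(\eta,\kappa,m)$ with the following property. For every deterministic method there is a Lipschitz, strongly monotone $F$ satisfying (1.2), with a zero $x^*$ of norm 1, such that*

$$\|\hat x-x^*\|\ge\tfrac12\exp\big(-(m+1)/\kappa^{2-\eta}\big).$$

*Moreover, $F$ is affine in a neighbourhood of each evaluated point.*

For (b), we start from a hard affine mapping with condition number close to $\kappa^2$. We then add fine oscillations that reduce its pointwise condition number to $\kappa$ without changing any value seen by the method.

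### 4.1 A hard affine equation

The following argument is standard; compare Nemirovsky (1992) and Park and Ryu (2022). Let $X=\mathbb R^{4m+4}$, $0<\delta\le1/2$ and $q=1-2\delta^2$. Given an orthonormal basis $(w_i)$ of $X$, let $C$ be the cyclic shift $Cw_i=w_{i+1}$, and put

$$M=\frac1{2\delta}(I-qC). \tag{4.1}$$

This matrix is normal. Its eigenvalues satisfy $\operatorname{Re}z\ge\delta$ and $\operatorname{Re}(1/z)\ge\delta$.

**Lemma 4.2** *Fix a positive definite matrix $J$ on a space $Y$, possibly of dimension zero. For every deterministic method making $m$ evaluations on $X\oplus Y$, there are a basis $(w_i)$ and a unit vector $x^*\in X$ such that, on $F_0(x)=(M\oplus J)(x-x^*)$,*

$$\|\hat x-x^*\|\ge\tfrac12e^{-8\delta^2(m+1)}.$$

*Proof* Take $x^*$ proportional to $\sum_iq^{i-1}w_i$. Then $Mx^*$ is a fixed multiple of $w_1$.

Choose the basis during the run, starting with any $w_1$. At the $i$th query, choose $w_{2i}$ so that the $X$-component of the query lies in $\operatorname{span}\{w_1,\dots,w_{2i}\}$, and then choose any $w_{2i+1}$. The answer depends only on the vectors chosen so far.

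Treat $\hat x$ as query $m+1$. With $l=2m+2$, the part of $x^*$ orthogonal to $w_1,\dots,w_l$ has squared norm $q^{2l}/(1+q^{2l})$. Finally, $q\ge e^{-4\delta^2}$. □

Taking $\delta=\chi^{-1/2}$ and $Y=\{0\}$ proves Theorem 4.1(a), because $S(M)\succeq\delta I$ and $\|M\|\le1/\delta$.

### 4.2 Rank-one splittings

A matrix *splits into* a set $\mathcal U$ if it is the root of a finite binary tree of matrices with two properties:

- every leaf belongs to $\mathcal U$;
- every other node lies on the segment joining its two children, which differ by a matrix of rank at most one.

Splittings can be translated, and they can be multiplied on either side by fixed matrices.

We use the following special case of Müller and Šverák (2003, Theorem 3.1). Piecewise affine means affine on each of countably many open sets whose union has full measure.

**Convex integration theorem** *If $A$ splits into an open set $\mathcal U$, there is a piecewise affine Lipschitz mapping $v$ on the unit cube such that $v'\in\mathcal U$ almost everywhere and $v(x)=Ax$ on the boundary.*

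The next lemma is the basic operation. It couples $d$ given directions to many auxiliary ones, in such a way that every leaf treats the $d$ directions alike.

**Lemma 4.3** *For $d\ge1$ and $\varepsilon>0$ there is an integer $\nu=\nu(d,\varepsilon)$, nondecreasing in $d$, with the following property. For all $\theta\in(0,1/2]$ and $c_0\in(0,1)$, the identity on $\mathbb R^d\oplus\mathbb R^\nu$ splits into matrices within distance $\varepsilon$ of matrices*

$$\begin{pmatrix}cI&-B\\B^T&D\end{pmatrix},\qquad B=B_++B_-, \tag{4.2}$$

*such that:*

*(i) $D$ is diagonal with entries in $\{\theta,1,2\}$, and $B_+D=\theta B_+$, $B_-D=2B_-$;*

*(ii) $B_\pm B_\pm^T=p_\pm I$ with $0\le p_\pm\le3$;*

*(iii) $c_0\le c\le2$ and $c+p_-/2\ge1/3$;*

*(iv) either $c=c_0$ or $p_+\ge1/2$.*

*Proof* Fix a small $\tau>0$ and put $\nu=\lceil4d/\tau\rceil+1$. At step $i$, choose a unit vector $u_i\in\mathbb R^d$. Form two children by adding

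$$t_i\begin{pmatrix}\sqrt\tau\,u_i\\e_i\end{pmatrix}\begin{pmatrix}\sqrt\tau\,u_i\\-e_i\end{pmatrix}^T,\qquad t_i\in\{1-\theta,-1\},$$

where $e_i$ is the $i$th coordinate vector of $\mathbb R^\nu$. Along a branch, let $I_\pm$ be the sets of steps with positive and negative $t_i$. Put

$$\beta_\pm=\frac{\tau|I_\pm|}{d},\qquad\tilde c=1+(1-\theta)\beta_+-\beta_-,\qquad U_\pm=\sum_{i\in I_\pm}\Big(u_iu_i^T-\frac Id\Big).$$

Stop as soon as $(1-\theta)\beta_+\ge1$ or $\tilde c\le c_0$. Until then $\beta_\pm<2$, so at most $\nu$ steps occur.

We choose each new vector $u$ so that $u^TU_+u\le0$ and $u^TU_-u\le0$. To see that this is possible, note that both matrices have trace zero. Give $u$ independent random coordinates $\pm d^{-1/2}$ in an eigenbasis of $U_+$. Then $u^TU_+u=0$ always, and $u^TU_-u$ has mean zero.

With this choice, the squared Frobenius norm of each $U_\pm$ grows by at most one per step. Hence $\tau\|U_\pm\|\le\tau\sqrt\nu$, which tends to zero with $\tau$.

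At a leaf, the lower right block has the form required of $D$. The upper left block is $\tilde cI+\tau((1-\theta)U_+-U_-)$. The upper right block is $-(\tilde B_++\tilde B_-)$, where $\tilde B_\pm=\sqrt\tau\sum_{i\in I_\pm}t_iu_ie_i^T$. Thus

$$\tilde B_+\tilde B_+^T=(1-\theta)^2(\beta_+I+\tau U_+),\qquad\tilde B_-\tilde B_-^T=\beta_-I+\tau U_-.$$

Let $c$ be the point of $[c_0,2]$ nearest to $\tilde c$, so that $|c-\tilde c|\le\tau$. Put $p_+=(1-\theta)^2\beta_+$ and $p_-=\beta_-$.

If $|I_\pm|\ge d$, regard $\tilde B_\pm$ as a matrix with columns indexed by $I_\pm$, and obtain $B_\pm$ by replacing its singular values by $\sqrt{p_\pm}$. If $|I_\pm|<d$, then $\beta_\pm<\tau$, and we set $B_\pm=0$ and $p_\pm=0$ instead. All these changes tend to zero with $\tau$, uniformly in $\theta$ and $c_0$.

Properties (i), (ii) and (iv) follow from the construction and the stopping rule. Property (iii) follows from $p_-\ge1-c-2\tau$. Unused coordinates can always be added, so $\nu$ may be taken nondecreasing in $d$. □

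**Lemma 4.4** *Let $S(P)\succ0$.*

*(i) If $0\preceq R\preceq\frac23S(P)$, then $\sigma(P-R)\ge\sigma(P)/3$.*

*(ii) If $D$ is symmetric positive definite, then*

$$\sigma\begin{pmatrix}P&-B\\B^T&D\end{pmatrix}\ge\tfrac12\min\{\sigma(P+BD^{-1}B^T),\,\sigma(D)\}.$$

*Proof* We have $P^{-1}S(P)P^{-T}=P^{-T}S(P)P^{-1}=S(P^{-1})$. Therefore

$$WW^T\preceq S(P)\quad\Longrightarrow\quad\|P^{-1}W\|^2\le\|P^{-1}\|,\quad\|W^TP^{-1}\|^2\le\|P^{-1}\|. \tag{4.3}$$

(i) Let $x\ne0$ and $y=(P-R)x$. Then $x^TRx\le2\|x\|\|y\|$ and $x=P^{-1}y+P^{-1}Rx$. By (4.3), the number $t=\sigma(P)\|x\|/\|y\|$ satisfies $t\le1+\sqrt{4t/3}$. Hence $t\le3$.

(ii) With $E=P+BD^{-1}B^T$, the four blocks of the inverse are

$$E^{-1},\qquad E^{-1}BD^{-1},\qquad-D^{-1}B^TE^{-1},\qquad(D+B^TP^{-1}B)^{-1}.$$

Each has norm at most $1/\min\{\sigma(E),\sigma(D)\}$. For the middle two, apply (4.3) to $E$ with $W=BD^{-1/2}$. For the last, use $S(D+B^TP^{-1}B)\succeq D$. □

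### 4.3 Reducing the condition number

**Proposition 4.5** *Fix an integer $\ell\ge2$, let $K\ge K_0(\ell)$, and put $\delta=K^{-\ell}$. There is a positive diagonal matrix $J$, depending only on $\ell$, $K$ and $\dim X$, such that for every $M$ of the form (4.1), the matrix $M\oplus J$ splits into*

$$\mathcal U=\{P:\ S(P)\succ0,\ \|P\|<K^{\ell+5}\sigma(P)\}.$$

*Proof* Throughout, $\lesssim$ hides constants that depend only on $\ell$. We apply Lemma 4.3 repeatedly. On each branch, an application either lowers the large singular values or raises some of the small ones.

**Step 1: the starting matrix.** Decompose $X=X_1\oplus X_2$ into the invariant subspaces of $M$ for $|z|\le1$ and $|z|>1$. Let $M_1=M|_{X_1}$. Let $A$ equal $(M|_{X_2})^{-1}-\delta I$ on $X_2$ and zero on its orthogonal complement. Then

$$S(M_1)\succeq\delta I,\qquad\|M_1\|\le1,\qquad S(A)\succeq0,\qquad\|A\|\le2.$$

Let $J$ equal $K^jI$ on a space $Y_j$ of dimension $n_{|j|}$, for each integer $j$ with $|j|<\ell$. The dimensions are fixed in Step 5. Define

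$$N_0=M_1\oplus K^\ell I_{X_2}\oplus J,\qquad\Psi(N)=(N^{-1}+A)^{-1}.$$

Then $\Psi(N_0)=M\oplus J$. We first split $N_0$, and apply $\Psi$ at the end.

We use Lemma 4.3 with $\varepsilon=K^{-3\ell-1}$. Since splittings can be translated, we may continue from the exact matrices (4.2) and carry the approximation errors along unchanged. They are accounted for in Step 6.

**Step 2: the invariants.** Each current matrix $N$ comes with integers $1\le r,s\le\ell$, a number $h$, and an orthogonal decomposition of the space into invariant subspaces of two kinds:

- *reservoirs* $Y_j$, for $-r<j<s$, on which $N=K^jI$;
- *groups* $V_b$, for $r\le b\le\ell$, some of which are *marked*.

There is also a subspace $Z$ with $X_2\subseteq Z\subseteq V_\ell$, with orthogonal projector $\Pi$. Write $N_b=N|_{V_b}$ and

$$\omega(N_b)=\inf_{\lambda\ge0}\sigma(N_b+\lambda\Pi).$$

Note that $\Pi=0$ on $V_b$ for $b<\ell$. We maintain the following properties.

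(I1) $K^{s-1}<h\lesssim K^s$.

(I2) $S(N_b)\succeq h\Pi+\gamma_b(I-\Pi)$ for some $\gamma_b$ with $hK^{-\ell-b}\lesssim\gamma_b\le hK^{-\ell-b}$.

(I3) $\|N_b-h\Pi\|\lesssim K^{\ell-r+2}$.

(I4) $\omega(N_b)\gtrsim K^{-r}$, and $\omega(N_b)\gtrsim K^{1-r}$ if $V_b$ is marked.

They hold for $N_0$ with $r=s=\ell$, $V_\ell=X$, $Z=X_2$, $h=K^\ell$ and no marks.

**Step 3: one move.** Suppose that $r+s\ge\ell+2$, so that $r,s\ge2$. Choose an unmarked group $V_b$ and put

$$j=\min\{2\ell-2r-s+3,\ b-1\}.$$

The inequalities $r\le b\le\ell$ and $s\le\ell$ then give

$$|j|<\min\{b,s\},\qquad2-r\le j\le\ell-r+1,\qquad\ell+b\le j+2r+s-3\le2\ell. \tag{4.4}$$

On $V=Z+V_b$, let $Q$ equal $hI$ on $Z$ and $\gamma_bI$ on the orthogonal complement of $Z$. Remove a subspace $W$ of dimension $\nu(\dim V,\varepsilon)$ from the reservoir $Y_j$. Apply Lemma 4.3 on $V\oplus W$ with

$$\theta=K^{1-r-j},\qquad c_0=K^{s-1}/h.$$

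Multiply the splitting on both sides by $Q^{1/2}\oplus K^{j/2}I$ and translate it to $N$. At each leaf, $N$ has received the increment

$$\begin{pmatrix}(c-1)Q&-K^{j/2}Q^{1/2}B\\K^{j/2}B^TQ^{1/2}&K^j(D-I)\end{pmatrix},$$

up to an error $\lesssim K^\ell\varepsilon$. Replace $h$ by $ch$.

If $b=\ell$, add $W$ to $V_\ell$. If $b<\ell$, add $W_Z=B_+^TZ+B_-^TZ$ to $V_\ell$, and add its orthogonal complement in $W$ to $V_b$. By Lemma 4.3(i) and (ii), $W_Z$ is invariant under $D$, contains $B^TZ$, and is orthogonal to $B^TV_b$. The enlarged groups are therefore invariant.

On each affected group, with old matrix $P$, the new matrix has the form

$$\begin{pmatrix}P+(c-1)Q&-\hat B\\\hat B^T&\hat D\end{pmatrix},\qquad K^{1-r}I\preceq\hat D\preceq2K^jI.$$

Here $Q$ is restricted to the group and extended by zero, and

$$\hat B\hat D^{-1}\hat B^T=(p_+/\theta+p_-/2)\,Q,\qquad\|\hat B\|\lesssim(K^{s+j})^{1/2}\le K^{\ell-r+3/2}.$$

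The symmetric part has no coupling between old and new coordinates. Since $c\le2$ and $K^{1-r}\gtrsim hK^{-\ell-b}$, property (I2) persists. Property (I3) persists by (4.4) and the bound on $\hat B$.

For (I4), add $\lambda\Pi$ to the new matrix and eliminate the new coordinates. The Schur complement is

$$P+\lambda\Pi+eQ,\qquad e=c-1+p_+/\theta+p_-/2\ge-2/3.$$

On this group, $Q$ is a nonnegative combination of $I$ and $\Pi$, and $Q\preceq S(P)$. If $e<0$, Lemma 4.4(i) shows that the Schur complement has smallest singular value at least $\omega(P)/3$. If $e\ge0$, that value is at least $\omega(P)$, because adding a nonnegative multiple of $I$ to a monotone matrix cannot decrease $\sigma$.

By Lemma 4.4(ii), the new value of $\omega$ is at least $\frac16\min\{\omega(P),K^{1-r}\}$. Thus (I4) persists, including for marked groups.

**Step 4: progress.** There are two cases.

*Case $c=c_0$.* Now $h=K^{s-1}$, which is the value of $N$ on the remaining reservoir $Y_{s-1}$. Add that reservoir to $Z$ and to $V_\ell$, and decrease $s$ by one. All four invariants hold.

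*Case $c>c_0$.* Property (I1) persists, and $p_+\ge1/2$. On $V_b$, the symmetric part of the Schur complement is at least $(1+e)Q\succeq\gamma_bI/(2\theta)$, with $\gamma_b$ as before the move. By (I1), (I2) and (4.4),

$$\gamma_b/\theta\gtrsim K^{s-1-\ell-b}\,K^{r+j-1}\ge K^{1-r}.$$

Lemma 4.4(ii) therefore allows us to mark $V_b$. If all groups are now marked, turn the remaining reservoir $Y_{1-r}$ into a new group $V_{r-1}$, decrease $r$ by one, and remove all marks. The invariants hold again.

We stop when $r+s=\ell+1$. Every branch stops after at most $i_0=\ell^2+\ell$ moves. Each move changes the hidden constants by a factor depending only on $\ell$, so they remain functions of $\ell$.

**Step 5: the reservoirs are large enough.** Put

$$d_l=\dim X+2\sum_{i=l}^{\ell-1}n_i,\qquad f(d)=4d+\nu(2d,\varepsilon).$$

At all times $\dim Z\le d_s$. In one move, the chosen group gains at most $\nu(\dim V_b+\dim Z,\varepsilon)$ dimensions. If $V_\ell$ is not the chosen group, it gains at most $2\dim Z$. In addition, $V_\ell$ gains at most $n_{s-1}$ dimensions when $s$ decreases.

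By induction, after $i$ moves,

$$\dim V_b\le f^{(i)}\big(d_{\min\{b,s\}}\big),$$

where $f^{(i)}$ is the $i$th iterate of $f$. By (4.4), a move that draws on $Y_j$ has $\min\{b,s\}\ge|j|+1$. It therefore removes at most $f^{(i_0)}(d_{|j|+1})$ dimensions. It suffices to define successively

$$n_l=1+i_0\,f^{(i_0)}(d_{l+1}),\qquad l=\ell-1,\dots,0.$$

**Step 6: the leaves.** When $r+s=\ell+1$, the invariants give

$$\|N^{-1}\|\lesssim K^r,\qquad\|N\|\lesssim K^{s+1},\qquad S(N)\gtrsim K^{s-1}\Pi+K^{-2\ell}I. \tag{4.5}$$

The accumulated approximation error is $\lesssim K^{-2\ell-1}$. For large $K$, the true leaves therefore also satisfy (4.5). By convexity, every node of the tree has positive definite symmetric part.

By the Sherman–Morrison formula, inversion maps a rank-one segment of invertible matrices onto a rank-one segment. Hence $\Psi$ turns our splitting of $N_0$ into a splitting of $M\oplus J$.

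For a leaf $N$, we have $S(\Psi(N))\succ0$ and $\|\Psi(N)^{-1}\|\le\|N^{-1}\|+2\lesssim K^r$. To bound $\|\Psi(N)\|$, let $y=\Psi(N)x$ and $\xi=N^{-1}y$, so that $x=\xi+Ay$. The vectors $x$ and $\xi$ agree outside $X_2$. The component $\xi_2$ of $\xi$ in $X_2$ satisfies

$$K^{s-1}\|\xi_2\|^2\lesssim\langle\xi,y\rangle\le\langle x,y\rangle.$$

Consequently

$$\|y\|^2\lesssim K^{2s+2}\big(\|x\|^2+K^{1-s}\|x\|\|y\|\big),$$

and so $\|y\|\lesssim K^{s+3}\|x\|$. The condition number of $\Psi(N)$ is thus $\lesssim K^{r+s+3}=K^{\ell+4}$. This is less than $K^{\ell+5}$ for large $K$. □

### 4.4 Proof of Theorem 4.1(b)

Choose $\ell$ with $2\ell/(\ell+5)>2-\eta$. Put $K=\kappa^{1/(\ell+5)}$ and $\delta=K^{-\ell}$. For large $\kappa$, Proposition 4.5 applies and $8\delta^2\le\kappa^{-(2-\eta)}$.

Take $J$ from that proposition, and let $F_0$ and $x^*$ be given by Lemma 4.2. Let $\mathcal S$ be the finite set consisting of $x^*$, the evaluated points and the output.

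The splitting of $M\oplus J$ has finitely many leaves. Let $\mathcal U_0$ be a bounded open neighbourhood of them whose closure lies in $\mathcal U$. The convex integration theorem gives a mapping $v$ on the unit cube with $v'\in\mathcal U_0$ almost everywhere. Extend $w(x)=v(x)-(M\oplus J)x$ periodically to $\mathbb R^n$. The extension is bounded and Lipschitz.

For each $y\in\mathcal S$, fix a smooth compactly supported function $\psi_y$ that equals one near $y$ and zero near the other points of $\mathcal S$. For $t>0$, define

$$F(x)=F_0(x)+t\,w(x/t+a)-t\sum_{y\in\mathcal S}\psi_y(x)\,w(y/t+a).$$

For almost every shift $a$, all the points $y/t+a$ lie in open sets on which $w$ is affine. Choose such a shift. Then $F=F_0$ on $\mathcal S$, and $F$ is affine near each point of $\mathcal S$.

The derivative of the last sum, including its factor $t$, is $O(t)$ uniformly in $a$. For small $t$, the Jacobian $F'$ therefore lies almost everywhere in a compact subset of $\mathcal U$. Hence $F$ is Lipschitz and strongly monotone, and it satisfies (1.2).

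The method receives the same values from $F$ as from $F_0$, so it returns the same point. Since $F(x^*)=0$, Lemma 4.2 completes the proof. □

## 5 Conclusion

For locally Lipschitz monotone equations, a pointwise bound $\kappa$ on the condition number of the Jacobian is enough for dimension-free linear convergence. Given $\kappa$ and a bound on the initial error, a double direction method that stores only a few vectors needs $O(\kappa^2\log(1/\epsilon))$ evaluations. In high dimension, no deterministic method attains a smaller exponent, whatever acceleration parameter, hybridization or memory it uses. Under the stronger condition (1.3), the optimal deterministic count is of order $\chi\log(1/\epsilon)$.

The results are theoretical. The constants have not been optimized, and no numerical experiments were carried out. The lower bound under (1.2) leaves a factor $\kappa^\eta$, and it does not cover randomized methods or the subclass of continuously differentiable mappings. These three questions remain open.
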